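\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\mN}{\mathcal N}
\newcommand{\mE}{\mathcal E}
\newcommand{\tW}{\widetilde W}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Smoothed Complexity of Linear Regions in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with $L$ hidden layers of width $n$ can cut a line into about $n^L$ linear regions, while a randomly initialized one cuts it into about $nL$. A common explanation of this gap is that networks with exponentially many regions are fragile, so that noise in the weights destroys them. We determine how far this explanation is correct. Take any network with weights and biases in $[-1,1]$, and add independent Gaussian noise of fixed variance to each of them. We prove that the expected number of regions along a segment is then at most $n^{(1/5+o(1))L+4}$, with no assumption on the gradients or on how the weights were obtained. The same exponent bounds the volume of the region boundaries. We also construct networks that keep $n^{(1/5-o(1))(L-1)}$ regions, even when the noise is larger than every weight. Thus, at every fixed noise level, exactly one fifth of the exponent survives.
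\end{abstract}

\section{Introduction}

The number of linear regions of a ReLU network is well understood at two extremes. With $L$ hidden layers of width $n$, the largest possible number along a line is of order $n^L$ \citep{montufar,raghu,arora,serra}. For a random initialization, \citet{hr} showed that the average is proportional to the number of neurons.

Which extreme describes the complexity that a network can hold reliably? Figure 3 of \citet{hr} suggests an answer. There, Gaussian noise of standard deviation $0.1$ is added to the sawtooth network of \citet{telgarsky}, and most of the teeth disappear. The authors propose that this is general: parameters that come near the exponential bound should be numerically unstable.

This proposal concerns all networks, and the theory at initialization does not decide it. The formula of \citet{hr} for the mean number of regions remains valid for a perturbed network. To use it, however, one needs a bound on the gradients of the neurons, and for arbitrary weights these can be as large as $n^L$.

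We study the proposal as a problem in smoothed analysis \citep{st}. An adversary chooses the network, noise is added, and we count the regions that remain. We find the exponent of this count, and it belongs to neither extreme.

\medskip\noindent\textbf{Our Contributions.} Fix any noise level $\sigma>0$ and let the width be large.
\begin{itemize}
\item Every network is fragile in a precise sense. After perturbation, the expected number of regions along a segment grows with depth at a rate of at most $n^{1/5+o(1)}$ per layer (Theorem \ref{T:upper}). This is our main result. To our knowledge, the best rate previously available was the noiseless one, $n+1$.
\item The exponent $1/5$ is attained, by networks whose weight matrices have rank at most three (Theorem \ref{T:lower}). Exponential complexity therefore survives noise, although the sawtooth does not.
\item The upper bound extends to the volume of the region boundaries in higher dimension. The lower bound gives a depth separation that survives noise (Corollary \ref{C:main}).
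\end{itemize}

In \S\ref{S:inf} we explain where the exponent comes from. Precise statements are in \S\ref{S:formal}. Appendix \ref{S:outline} reduces the upper bound to a sequence of propositions, which Appendix \ref{S:upper} proves. Appendices \ref{S:lower} and \ref{S:cor} prove the lower bound and the corollary.

\section{Informal Overview of Results}\label{S:inf}

\begin{theorem}[informal]
Among ReLU networks of width $n$ and depth $L$ with bounded parameters,
\[
\max_{\mathrm{networks}}\ \E\big[\#\{\text{regions along a segment, after noise}\}\big]\ \approx\ n^{L/5}.
\]
\end{theorem}

\subsection{Why One Fifth}\label{S:why}
Each layer maps the input segment to a curve of activation vectors. Divide this curve into \emph{cells}, the shortest stretches over which a neuron can pass reliably from off to on. Suppose that about $m$ neurons are active in each cell, and that every layer splits each cell into $r$ new ones.

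Two constraints compete. First, a neuron that pools $m$ inputs has signal-to-noise ratio at most about $\sqrt m$. To single out a fraction $1/r$ of a cell, it must detect how far the curve bends over that fraction, which is of order $r^{-2}$. Hence $r^2\le\sqrt m$. Second, noise smooths the curve within a cell, so one neuron can serve only a bounded number of the $r$ new cells. Hence $rm\le n$. Together these give
\[
r^5\le n,\qquad\text{with equality when } m=n^{4/5}.
\]
This suggests a network with sparse activity. In ours, the neurons of each layer sit on a circle, and a narrow bump of activity records an angle. Each layer multiplies that angle by $r$.

\subsection{From the Heuristic to All Networks}
An arbitrary network has no common cell size. It can also store small oscillations and amplify them many layers later. We therefore expand the activation curve in polynomial pieces at all scales, and charge $\beta^{2/5}$ for a piece that is $\beta$ times as large as the noise. The main estimate says that one layer multiplies the total charge by at most about $n^{1/5}$.

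The second constraint above is also false as stated, because a finite layer produces a curve with sharp random corners. We deal with these by noting that the expected count depends only on the law of position and velocity at one point of the curve. This law barely changes under a sufficiently small displacement, so the finest part of the roughness can be erased before later layers amplify it.

\section{Related Work}

Earlier work bears on (i) random networks, (ii) stability under perturbation, and (iii) our methods.

For (i), the closest results are those of \citet{hr,hr2}. See also \citet{hjr} on lengths of curves, \citet{goujon} on other piecewise linear models, and \citet{kogan,oh2} on asymptotics for wide centered Gaussian networks. \citet{patel} express the local density of regions under bias noise in terms of gradients. These results assume centered weights or depend on a bound for the gradients.

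For (ii), \citet[\S2.5]{montufar} observe that regions persist under sufficiently small perturbations, with no uniform bound on how small. \citet{oh1} study region growth for compositions of random tent maps, a family of networks of width three. \citet{milkert} maintain exponentially many regions during training by reparametrizing the weights. \citet{soltanalian} studies the hardness of exact verification under parameter noise. None of these determines how many regions can survive noise.

For (iii), controlling the growth of a curve by repeated polynomial approximation is the idea of \citet{yomdin}. Our charge is a Besov-type quasi-norm of the kind used in nonlinear approximation \citep{devore}. The passage from length to regions is a Kac--Rice calculation, as in \citet{hr}. The lower bound combines redundancy against noise \citep{vn}, the ring model of \citet{ring}, and the oscillation count of \citet{telgarsky}.

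\section{Formal Statement of Results}\label{S:formal}

Let $\mN$ be a fully connected ReLU network with input dimension $d\le n$, with $L$ hidden layers of width $n$, and with one affine output. We make two assumptions.
\begin{enumerate}
\item[\textbf{A1:}] All weights and biases of $\mN$ lie in $[-1,1]$.
\item[\textbf{A2:}] The network $\mN_\sigma$ is obtained by adding independent $N(0,\sigma^2)$ variables to all weights and biases of $\mN$.
\end{enumerate}
The network $\mN$ is otherwise arbitrary. It may be the result of any training procedure, as long as it is chosen before the noise is drawn.

\begin{theorem}\label{T:upper}
For all $\sigma,\ep>0$ there is $n_0$ with the following property. For all $n\ge n_0$, all $L\ge1$, every $\mN$ as above and every segment $S\subset[-1,1]^d$,
\[
\E\big[\#\{\text{linear regions of }\mN_\sigma\text{ along }S\}\big]\ \le\ n^{(1/5+\ep)L+4}.
\]
The bound also holds if regions are counted by activation pattern.
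\end{theorem}

\begin{theorem}\label{T:lower}
For all $\sigma,\ep>0$ there is $n_0$ with the following property. For all $n\ge n_0$ and $L\ge2$, there is a network $\mN$ with $d=1$ such that, with probability at least $(1-n^{-2})^{L+1}$, the output of $\mN_\sigma$ changes sign at least
\[
n^{(1/5-\ep)(L-1)}
\]
times on $[-1,1]$.
\end{theorem}

Let $R_\sigma(n,L)$ be the supremum of the expectation in Theorem \ref{T:upper} over $\mN$ and $S$. Let $\mathcal B$ be the set on which $\nabla\mN_\sigma$ is discontinuous.

\begin{corollary}\label{C:main}
Fix $\sigma>0$.
\begin{enumerate}
\item[(i)] As $n$ and $L$ tend to infinity, at any relative speed,
\[
\frac{\log R_\sigma(n,L)}{L\log n}\ \longrightarrow\ \frac15 .
\]
\item[(ii)] In the setting of Theorem \ref{T:upper},
\[
2^{-d}\,\E\big[\vol_{d-1}(\mathcal B\cap(-1,1)^d)\big]\le n^{(1/5+\ep)L+5}.
\]
\item[(iii)] On the event in Theorem \ref{T:lower}, any ReLU network with $L'$ hidden layers that has the same sign as $\mN_\sigma$ on $[-1,1]$ has width at least $n^{(1/5-\ep)(L-1)/L'}-1$. This network may have arbitrary, noiseless weights.
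\end{enumerate}
\end{corollary}

\section{Conclusions and Further Work}

Measured by regions along a line, five noisy layers are worth one exact layer. The instability proposed by \citet{hr} is thus a property of every wide network near the maximum. It does not, however, explain why the networks seen in practice have only linearly many regions, since exponentially many are compatible with large noise. That explanation has to involve the data and the training algorithm.

Our results are asymptotic in the width, and they concern additive Gaussian noise of fixed size. The exponent for $\sigma=n^{-a}$ remains open. So does the number of full-dimensional regions in fixed dimension $d$, for which $n^{dL/5}$ is the natural guess.

\appendix

\section{Outline of Proof of Theorem \ref{T:upper}}\label{S:outline}

Fix $\sigma>0$ and $0<\ep<1/10$. Take $n$ large, and put
\[
B=\lceil n^\ep\rceil,\qquad \Theta=\log^2n,\qquad M_k=(n^{1/5}B^5)^k .
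\]
Constants $C$ may depend on $\sigma$, $\ep$ and fixed integers such as $k$ and $K$ below. They never depend on $n$ or on the weights. We write $X\lesssim Y$ for $X\le C(\log n)^CY$. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

The Euclidean norm is $|\cdot|$. We use without comment Markov's inequality for polynomials of bounded degree, $|I|^j\sup_I\|p^{(j)}\|\le C\sup_I\|p\|$, which holds in any norm.

\paragraph{Weighted length.}
A \emph{state} is a vector $x\in\R^n\times\{1\}$, and a \emph{velocity} is a vector $v\in\R^n\times\{0\}$. A layer is a matrix $W\in[-1,1]^{n\times(n+1)}$ with rows $w_i$, whose last column holds the biases. Its perturbation is $\tW=W+\sigma G$, where $G$ has standard Gaussian rows $g_i$. It acts by
\[
x^+=(\Relu(\tW x),1),\qquad v^+=(\mathbf 1_{\{\tW x>0\}}\odot\tW v,\,0).
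\]
Given layers $W,W',\dots$, define
\[
V_0(x,v)=|x|^{\ep-1}|v|,\qquad V_{k+1}(x,v)=\E\,V_k(x^+,v^+),
\]
where $V_k$ on the right refers to the layers $W',\dots$. Each $V_k$ is a seminorm in $v$. We attach to it the norm
\[
\|p\|=\max\{|p|,\ \max_i|w_i\cdot p|\},
\]
formed with the first of its layers. For $k=0$ we take $\|p\|=|p|$. For velocities, $\|p\|\le\|p\|_1\le\sqrt n\,|p|$.

\paragraph{Chains.}
The $B$-adic intervals of level $j$ are the intervals $[aB^{-j},(a+1)B^{-j})\subseteq[0,1)$ with $a$ an integer. The parent of $I$ is $\hat I$. A \emph{$K$-chain at scale $\nu$} is a possibly discontinuous curve
\[
x(t)=x_*+\sum_Ap_A(t)\mathbf 1_A(t).
\]
Here $x_*$ is a state, $A$ runs over the $B$-adic intervals of level at most $K$, and each \emph{atom} $p_A$ is a velocity-valued polynomial of degree at most $K$. We require $|x_*|$ and $\sup_A|p_A|$ to be at most $\nu\log^Kn$. The \emph{size} of an atom is $\beta_A=\sup_A\|p_A\|/\nu$, and the \emph{cost} of the chain is
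\[
\Phi(x)=\sum_A\varphi(\beta_A),\qquad \varphi(\beta)=\min\{\beta^{2/5},\,n^{3/10}\beta\}.
\]
The function $\varphi$ is concave and subadditive, and
\begin{equation}\label{E:phi}
\min\{1,\beta\}\le\varphi(\beta)\le\min\{\beta^{2/5},\,n^{2/15}\beta^{2/3}\}.
\end{equation}
A chain is \emph{reduced} if every nonzero atom has size at least $n^{-1/2}$. In that case $\Phi=\sum\beta_A^{2/5}$.

\begin{proposition}\label{P:main}
Fix $k\ge0$ and $K$. For any layers and every reduced $K$-chain $x$ at scale $\nu$,
\[
\int_\Omega V_k(x,\dot x)\,dt\lesssim M_k\,\nu^\ep\,\Phi(x),\qquad \Omega=\{t:\nu/4\le|x(t)|\le4\nu\}.
\]
\end{proposition}

We deduce Theorem \ref{T:upper} from this in \S\ref{S:finish}. The proposition is proved by induction on $k$, for all $K$ at once. The case $k=0$ follows from
\begin{equation}\label{E:length}
\int|\dot x|\,dt\lesssim\nu\sum_A\min\{1,\beta_A\}\le\nu\,\Phi(x).
\end{equation}
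The next statement lets us erase small errors.

\begin{proposition}\label{P:erase}
Suppose Proposition \ref{P:main} holds for $k$.
\begin{enumerate}
\item[(a)] Let $y$ be any $K$-chain at scale $\nu$, and let $u$ be a piecewise $C^1$ curve of states. Suppose that $\nu/2\le|u|\le3\nu$ and $\|u-y\|\le n^{-1/2}\nu$ on a set $\Omega'$. Then
\[
\int_{\Omega'}V_k(u,\dot u)\lesssim B^2M_k\nu^\ep\Big(\Phi(y)+\frac{n^{3/10}}\nu\int_{\Omega'}\|\dot u-\dot y\|\Big).
\]
\item[(b)] Let $u$ be a polynomial curve of states on a bounded interval, of degree at most $K$ and with at most $m$ nonzero coordinates. Then $\int V_k(u,\dot u)\lesssim B^2M_k\,m^{1/5}\sup|u|^\ep$.
\end{enumerate}
\end{proposition}

\paragraph{One layer.}
For the inductive step, fix a layer $W$ and a reduced $K$-chain $x$ with at least one atom. Write $\Phi=\Phi(x)$, and let $\|\cdot\|_+$ be the norm attached to the remaining layers. Throughout this step \emph{we measure all vectors in units of $\nu$}. If $\Omega$ is nonempty, the last coordinate of a state is at most $4$ in these units.

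Call an atom \emph{large} if $\beta_A\ge1/\Theta$. Since $n^{-1/2}\le\beta_A\lesssim\sqrt n$,
\begin{equation}\label{E:counts}
1\le\#\{\text{atoms}\}\le n^{1/5}\Phi,\quad \#\{\text{large atoms}\}\lesssim\Phi,\quad \sum_A\beta_A^{1/2}\lesssim n^{1/20}\Phi .
\end{equation}
On a $B$-adic interval $I$, define the polynomials
\[
x_I=x_*+\sum_{A\supseteq I}p_A,\qquad \mu_i^I=w_i\cdot\Big(x_*+\sum_{A\supseteq I,\ A\text{ large}}p_A\Big).
\]
Write $\osc=\max-\min$. Neuron $i$ is \emph{live} on $I$ if
\[
\osc_I\mu^I_i\ge\tfrac12\max_I|\mu_i^I|+\Theta .
\]
These are the neurons that may bend sharply on $I$. Put
\begin{align*}
\mE_I&=\sum_{i\text{ live on }I}(\osc_I\mu_i^I)^2,& H_I^2&=\sum_i\big(\min_I\mu_i^I\big)_+^2,\\
T_I&=\min\{1,\mE_I/H_I^2\}^{1/3},& U_I&=\mE_I^{1/5}T_I^{3/5}=\min\{\mE_I^{1/2},\mE_I/H_I\}^{2/5},
\end{align*}
with $T_I=U_I=0$ if $\mE_I=0$. The following deterministic inequality is the rigorous form of the count in \S\ref{S:why}.

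\begin{proposition}\label{P:count}
For fixed $K_1$, the sums over all $B$-adic intervals of level at most $K_1$ satisfy
\[
\sum_IT_I\lesssim n^{1/20}\Phi,\qquad\sum_IU_I\lesssim n^{1/5}\Phi .
\]
\end{proposition}

We split $\Omega$ according to the size of the layer's output. Let
\[
a_i(x)^2=\E\Relu\big((\tW x)_i\big)^2,\qquad a(x)^2=\sum_ia_i(x)^2 .
\]
Let $\Omega_0$ be the part of $\Omega$ where $a(x(t))<\Theta$. For $N=\Theta,2\Theta,4\Theta,\dots$, let $\Omega_N$ be the part where $N\le a(x(t))<2N$. Only values $N\le Cn$ occur.

\begin{proposition}\label{P:many}
There is a constant $K'$ with the following property. For each $N\ge\Theta$ there is a random curve $y$ that w.o.p.\ is a $K'$-chain at scale $N$ and satisfies
\[
\sup_{\Omega_N}\|x^+-y\|_++\int_{\Omega_N}\|\dot x^+-\dot y\|_+\le1/n .
\]
Its cost, computed with $\|\cdot\|_+$, satisfies $\E\,\Phi(y)\lesssim B^2n^{1/5}\Phi$.
\end{proposition}

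\begin{proposition}\label{P:few}
W.o.p., $\Omega_0$ is covered by $\lesssim n^{1/5}\Phi$ intervals, on each of which $x^+$ is a polynomial of degree at most $K$ with $\lesssim1$ nonzero coordinates and with norm $\lesssim n$.
\end{proposition}

\section{Proof of Theorem \ref{T:upper}}\label{S:upper}

We begin with a crude estimate:
\begin{equation}\label{E:crude}
V_k\le n^CV_0,\qquad \|V_k(x^+,v^+)\|_{L^{1+\ep/2}}\le n^CV_0(x,v).
\end{equation}
Indeed, $V_0(x^+,v^+)\le\sum_i|z_i|^{\ep-1}|(\tW v)_i|$, where $z_i=(\tW x)_i$ is Gaussian with standard deviation $\sigma|x|$. Whatever its mean, $|z_i|^{\ep-1}$ has $L^{1+\ep}$ norm at most $C|x|^{\ep-1}$. H\"older's inequality and induction give \eqref{E:crude}. Consequently, an event of negligible probability contributes only a negligible multiple of $V_0(x,v)$ to $V_{k+1}(x,v)$.

We also need three Gaussian facts, for $1/8\le|x|\le8$. The first two hold up to negligible additive errors, which we suppress.
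\begin{enumerate}
\item[(G1)] Both $\mathbb P(z_i\ge-C/\log n)$ and the density of $z_i$ on $[-C/\log n,C/\log n]$ are $\lesssim\min\{1,a_i(x)^2\}$.
\item[(G2)] If $|w_i\cdot(x-\tilde x)|+|x-\tilde x|\le C/\Theta$, then $a_i(\tilde x)\lesssim a_i(x)$.
\item[(G3)] W.o.p., $\big||\Relu(\tW x)|-a(x)\big|\le\log n$. The same holds with both norms restricted to a fixed set of neurons.
\end{enumerate}
For (G1) and (G2), put $s=-w_i\cdot x/(\sigma|x|)$. If $s\le1$, then $a_i\asymp1+|s|$. If $1\le s\le\log n$, then $a_i^2\asymp s^{-3}e^{-s^2/2}$, and the allowed shifts change $s^2$ by $O(1)$. If $s>\log n$, all the quantities are negligible. Fact (G3) is Gaussian concentration for a Lipschitz function.

\subsection{Proof of Proposition \ref{P:erase}}

Let $e$ be a velocity with $\|e\|\le Cn^{-1/2}|x|$, and put $\alpha=x\cdot v/|x|^2$. We claim that
\begin{equation}\label{E:shift}
V_k(x,v)\le B\,V_k(x+e,\,v+\alpha e)+n^{-2}V_0(x,v).
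\end{equation}
This is clear for $k=0$. For $k\ge1$, let $P=\mathrm{Id}+ex^T/|x|^2$. Then $Px=x+e$ and $Pv=v+\alpha e$, so we must compare the laws of $\tW$ and $\tW P$. Put
\[
\gamma=\frac{x\cdot e}{|x|^2},\qquad s_i=\frac{(\tW e)_i}{\sigma|x|(1+\gamma)} .
\]
The logarithm of the ratio of the two densities, evaluated at $\tW$, is
\[
\sum_{i=1}^n\Big[-s_i\,\frac{g_i\cdot x}{|x|}+\frac{s_i^2}2+\log(1+\gamma)\Big].
\]
The summands are independent, with means $O(1/n)$ and subexponential norms $O(n^{-1/2})$. By Bernstein's inequality the sum is w.o.p.\ at most $\log B$. Together with \eqref{E:crude}, this proves \eqref{E:shift}.

Next we show that, for every state $x$ and velocity $v$,
\begin{equation}\label{E:point}
V_k(x,v)\lesssim BM_k\,n^{3/10}|x|^{\ep-1}\|v\| .
\end{equation}
Scale $v$ so that $\|v\|=n^{-1/2}|x|$. Apply \eqref{E:shift} with $e=tv$ and integrate over $t\in[0,1)$. The curve $x+tv$ is a reduced chain at scale $|x|$, with one atom and cost $n^{-1/5}$. Proposition \ref{P:main} therefore gives \eqref{E:point}.

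For (a), delete from $y$ all atoms of size below $n^{-1/2}$, and call the resulting reduced chain $\bar y$. By the definition of $\varphi$ and by \eqref{E:length},
\[
n^{3/10}\int\|\dot y-\dot{\bar y}\|+\int|\dot{\bar y}|\lesssim\nu\,\Phi(y).
\]
On $\Omega'$, the vector $e=\bar y-u$ has $\|e\|\le(K+2)n^{-1/2}\nu$. So \eqref{E:shift} gives
\[
V_k(u,\dot u)\le V_k(u,\dot u-\dot{\bar y})+BV_k(\bar y,\dot{\bar y})+BV_k(\bar y,\alpha e)+n^{-2}V_0(u,\dot{\bar y}),
\]
where $\|\alpha e\|\lesssim n^{-1/2}|\dot{\bar y}|$. Now integrate, using Proposition \ref{P:main} for the second term and \eqref{E:point} for the first and third.

For (b), cut the domain into $O(1)$ intervals on which $|u|$ is monotone. Cut these again where $|u|$ crosses a power of two. After an affine change of variable, a piece with $\nu\le|u|\le2\nu$ is a chain with one atom, of size at most $4\sqrt m$. Apply (a) with $y=u$, and sum the geometric series in $\nu^\ep$. \hfill$\square$

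\subsection{Proof of Proposition \ref{P:count}}

Define
\[
\kappa_I=\sum_{A\supseteq I}\beta_A\frac{|I|^2}{|A|^2},\qquad \lambda_I=\sum_{A\supseteq I}\min\{1,\beta_A\}\frac{|I|}{|A|}.
\]
Summing over the intervals of any one level gives
\begin{equation}\label{E:kappa}
\sum_I(\kappa_I^{1/2}+\lambda_I)\le2\sum_A\beta_A^{1/2}\lesssim n^{1/20}\Phi .
\end{equation}

\paragraph{Step 1: subdividing an interval.}
Fix $I$, rescale it to length one, and write $\mu_i=\mu_i^I$. Call $i$ \emph{nearly live} on a child $J$ if
\[
\osc_J\mu_i\ge\tfrac14\max_J|\mu_i|+\tfrac12\Theta .
\]
Define $\mE_J^\circ,H_J^\circ,T_J^\circ,U_J^\circ$ as before, but using the polynomials $\mu_i$ and the nearly live neurons. We claim that
\begin{equation}\label{E:split}
\sum_JT_J^\circ\lesssim T_I+\kappa_I^{1/2},\qquad \sum_JU_J^\circ\lesssim U_I .
\end{equation}

Suppose $i$ is nearly live on $J$. Then $|\dot\mu_i|\ge B|\mu_i|/4$ somewhere on $J$, so $J$ lies within distance $4K/B$ of a complex root of $\mu_i$. Each neuron is therefore nearly live on $O(1)$ children. Moreover, $\osc_J\mu_i\le CB^{-1}\max_I|\mu_i|$, so both $\max_J|\mu_i|$ and $\Theta$ are $O(B^{-1}\max_I|\mu_i|)$. Hence $i$ is live on $I$, and
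\[
\sum_J\mE_J^\circ\lesssim B^{-2}\mE_I .
\]

If $\mE_I\le H_I^2$, then H\"older's inequality and $H_J^\circ\ge H_I$ give
\[
\sum_JT_J^\circ\le B^{2/3}\Big(\sum_J\frac{\mE_J^\circ}{H_I^2}\Big)^{1/3}\lesssim T_I,\qquad
\sum_JU_J^\circ\le B^{3/5}\Big(\sum_J\frac{\mE_J^\circ}{H_I}\Big)^{2/5}\lesssim U_I .
\]

Now suppose $\mE_I>H_I^2$, so that $T_I=1$ and $U_I=\mE_I^{1/5}$. Sort the nearly live pairs $(i,J)$ into $O(\log^2n)$ classes according to
\[
b\le\max_I|\mu_i|<2b,\qquad s\le\osc_J\mu_i<2s,
\]
where $b$ and $s$ are powers of two. Both $T^\circ$ and $U^\circ$ are subadditive in $\mE^\circ$, so we may assume that $\mE_J^\circ$ counts just one class. For this class,
\begin{equation}\label{E:class}
s\lesssim b/B,\qquad \sum_J\mE_J^\circ\lesssim(s/b)^2\mE_I,\qquad |\ddot\mu_i|\le\kappa:=C\min\{b,\kappa_I\}.
\end{equation}
We will prove that
\begin{equation}\label{E:ramps}
\sum_JT_J^\circ\lesssim\min\{B,\ 1+\kappa/(Bs)\}.
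\end{equation}

The bound $B$ is trivial, and it implies the other bound if $\kappa>B^2s/2$. Otherwise, group the children into $O(1+\kappa/(Bs))$ consecutive blocks of length at most $Bs/(2\kappa)$. It suffices to show that each block contributes $\lesssim1$.

For a pair $(i,J)$ in the class, $|\dot\mu_i|\ge Bs$ somewhere on $J$. So $\dot\mu_i$ has constant sign and modulus at least $Bs/2$ on the block containing $J$. By subadditivity and symmetry, assume that all these signs are positive. Number the children of the block from left to right. Since $|\mu_i|\le8s$ on $J$, we have $\mu_i\ge ds/4$ on the child $d$ places to the right of $J$, provided $d\ge40$. Thus
\[
(H_j^\circ)^2\gtrsim\Gamma_j:=\sum_{j'\le j-40}(j-j')^2\,\mE^\circ_{j'} .
\]
The sequence $\Gamma_j$ is nondecreasing, with values in $\{0\}\cup[1,n^C]$. Split the indices into $O(\log n)$ runs, on each of which $\Gamma_j$ is zero or is constant up to a factor two. Let $j_*$ be the last index of a run. Consider the indices of that run with $P\le j_*-j<2P$, where $P\ge40$. Their values $\mE_j^\circ$ sum to at most $\Gamma_{j_*}/P^2$. So either they all vanish, or H\"older's inequality gives
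\[
\sum_jT_j^\circ\lesssim P^{2/3}(P^{-2})^{1/3}=1 .
\]
The last $40$ indices of the run contribute at most $40$. Summing over $P=40,80,\dots$ and over the runs proves \eqref{E:ramps}.

Since $s\ge1$, the right side of \eqref{E:ramps} is $\lesssim1+\kappa_I^{1/2}$. This is the first claim in \eqref{E:split}. By \eqref{E:class}, it is also $\lesssim\min\{B,b/(Bs)\}$, so its cube is $\lesssim b^2/(Bs^2)$. H\"older's inequality now gives the second claim:
\[
\Big(\sum_JU_J^\circ\Big)^5\le B\Big(\sum_J\mE_J^\circ\Big)\Big(\sum_JT_J^\circ\Big)^3\lesssim\mE_I .
\]

\paragraph{Step 2: adding an atom.}
If $J$ carries no large atom, then $T_J\le T_J^\circ$ and $U_J\le U_J^\circ$. Suppose it carries a large atom of size $\beta$. A neuron live on $J$ either has oscillation at most $100\beta$ or was nearly live before the atom was added. Hence
\[
\mE_J\lesssim\mE_J^\circ+n\beta^2,\qquad H_J\ge H_J^\circ-\sqrt n\,\beta .
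\]
If $H_J^\circ\ge2\sqrt n\beta$, then $H_J\ge H_J^\circ/2$. If not, we use $(\mE_J^\circ)^{1/5}\le\max\{U_J^\circ,(H_J^\circ)^{2/5}\}$. In both cases,
\[
U_J\lesssim U_J^\circ+n^{1/5}\beta^{2/5},\qquad T_J\le1 .
\]
The same holds for $J=[0,1)$, with $T_J^\circ=U_J^\circ=0$. Combine these bounds with \eqref{E:split} and iterate over the bounded number of levels. By \eqref{E:counts} and \eqref{E:kappa}, the proposition follows. \hfill$\square$

\subsection{Proof of Proposition \ref{P:many}}

Call a $B$-adic interval \emph{calm} if no proper subinterval carries a large atom. Call it \emph{relevant} if it meets $\Omega_N$. The maximal calm intervals partition $[0,1)$. If there is a large atom, their number is $\lesssim B\Phi$.

Let $I$ be calm. On $I$, both $\|x-x_I\|$ and $|w_i\cdot x_I-\mu_i^I|$ are at most $C/\Theta$. A neuron that is not live on $I$ is not live on any subinterval, by Step 1 above. Such a neuron is of one of two kinds:
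\begin{itemize}
\item \emph{slow}: $|\mu_i^I|\le8\Theta$ on $I$;
\item \emph{saturated}: $\mu_i^I$ has constant sign on $I$, and $\min_I|\mu_i^I|\ge\frac38\max_I|\mu^I_i|\ge3\Theta$.
\end{itemize}
Let $J$ be a relevant child of $I$, and fix $t_*\in J\cap\Omega_N$. Over $J$, the vector $x_I$ varies by $\lesssim1/B$, and so does $w_i\cdot x_I$ for slow $i$. Hence $1/8\le|x_I|\le8$ on $J$. Using (G2) for the slow neurons, we obtain
\begin{equation}\label{E:rel}
a_i(x_I(t))\lesssim a_i(x(t_*))\quad\text{for }t\in J\text{ and }i\text{ not live on }I.
\end{equation}
Also $H_I\lesssim N$, because $(\mu_i^I(t_*))_+\lesssim a_i(x(t_*))$.

\paragraph{Step 1: the chain.}
Let $h^I(t)$ be the vector $\Relu(\tW x_I(t))$ with the coordinates that are live on $I$ set to zero. For a relevant child $J$ of $I$, define
\[
y_J=\mathrm{Taylor}_J(\E h^I)+\mathrm{chord}_J(h^I-\E h^I).
\]
The first term is the Taylor polynomial of degree $q\ge K$ at the midpoint of $J$. The second is the linear interpolant at the endpoints of $J$.

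We have $\E\Relu((\tW x)_i)=\sigma|x|\,\psi(w_i\cdot x/\sigma|x|)$, where $\psi(s)=\E(s+g)_+$ for a standard Gaussian $g$. All derivatives of $\psi$ are bounded. So a slow coordinate of $\E h^I$ has $j$-th derivative $\lesssim|I|^{-j}$ on $J$. A saturated coordinate equals $w_i\cdot x_I$ or $0$, up to an error that is negligible together with its derivatives. The Taylor error in each coordinate is therefore $\lesssim B^{-q}$, and its derivative is $\lesssim B^{-q}/|J|$.

Fix a level $K_1>K+1$. The chain $y$ has constant term $(0,\dots,0,1/\nu)$, the zero state in our units. It has an atom on each relevant $J$ of level at most $K_1$ whose parent $I$ is calm. This atom is $y_J$ if $I$ is maximal calm, and $y_J-y_I$ otherwise. The sum telescopes, so $y$ is given by $y_J$ on each relevant $J$ of level $K_1$. By \eqref{E:rel} and (G3), $\sup_J|y_J|\lesssim N$ both in expectation and w.o.p. Thus $y$ is w.o.p.\ a $K'$-chain at scale $N$.

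If $K_1$ is large, then at level $K_1-1$ we have $x_I=x$ and no neuron is live. The pre-activations have at most $nKB^K$ zeros in total. Away from these zeros, the first two derivatives of $x^+$ are w.o.p.\ at most $n^C$, and on relevant intervals so are those of $\E x^+$. Here $C$ does not depend on $K_1$. So the chord error is at most $n^CB^{-K_1}$, both uniformly and in the $L^1$ norm of its derivative.

Choose first $K_1$ and then $q$ to be large constants. This gives the required approximation. It also makes the total cost of all Taylor errors at most $1\le n^{1/5}\Phi$, and we ignore them from now on.

\paragraph{Step 2: the first atoms.}
An atom $y_J$ has expected cost $\lesssim n^{1/5}$. If $x$ has a large atom, there are $\lesssim B^2\Phi$ of these, which is acceptable.

If $x$ has no large atom, then $I=[0,1)$ is calm and no neuron is ever live. In this case we set $h^{\hat I}=y_I=\Relu(\tW x_*)$ and $U_{\hat I}=0$, and we move this constant vector into the constant term of $y$. The first atoms then have the form $y_J-y_I$ as well.

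Write $\xi^I=h^I-\E h^I$. Each atom $y_J-y_I$ is the sum of
\begin{align*}
X_J&=\E(h^I-h^{\hat I})+\mathrm{chord}_J(\xi^I-\xi^{\hat I}),\\
Y_J&=\mathrm{chord}_J\big(\xi^{\hat I}-\mathrm{chord}_I\,\xi^{\hat I}\big).
\end{align*}

\paragraph{Step 3: the terms $X_J$.}
Fix $t$ in the closure of $J$, and abbreviate $a_i=a_i(x(t_*))$. The atom on $I$ is not large. W.o.p.\ it changes each pre-activation by at most $C\beta_I\log n\le C/\log n$. If $i$ is not live on $\hat I$, then (G1) and \eqref{E:rel} give $\E|h_i^I-h_i^{\hat I}|\lesssim\beta_Ia_i$. The sum over these neurons is $\lesssim\beta_I\sqrt nN$.

The only other neurons that contribute are live on $\hat I$ and not on $I$. There are at most $\mE_{\hat I}$ of them, and each has $\E h_i^I\lesssim\min\{a_i,\osc_{\hat I}\mu_i^{\hat I}\}$. Since $H_{\hat I}\lesssim N$, their total is
\[
\lesssim\min\{N\mE_{\hat I}^{1/2},\mE_{\hat I}\}\lesssim NU_{\hat I}^{5/2}.
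\]
Therefore $\E\sup_J\|X_J\|_1\lesssim N(\sqrt n\beta_I+U_{\hat I}^{5/2})$. By Jensen's inequality, the expected cost of $X_J$ is $\lesssim n^{1/5}\beta_I^{2/5}+U_{\hat I}$. Proposition \ref{P:count} bounds the sum over $J$ by $\lesssim B^2n^{1/5}\Phi$.

\paragraph{Step 4: the terms $Y_J$.}
At either endpoint of $J$, the vector $Y_J$ has independent centered coordinates. The rows that define $\|\cdot\|_+$ are deterministic, with entries in $[-1,1]$. Symmetrization and the subgaussian maximal inequality give, at each endpoint,
\begin{equation}\label{E:cancel}
\E\|Y_J\|_+\lesssim(\E|Y_J|^2)^{1/2}.
\end{equation}
Here it is essential that the weights were chosen before the noise.

Consider a neuron $i$ that is not live on $\hat I$. Let $z_i=(\tW x_{\hat I})_i$ and
\[
d_i=|I|\sup_I\big(|w_i\cdot\dot x_{\hat I}|+|\dot x_{\hat I}|\big).
\]
Let $I_i$ be the largest calm interval containing $\hat I$ on which $i$ is not live.

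If $z_i$ keeps its sign on $I$, the chord error of $\Relu(z_i)$ on $I$ is w.o.p.\ $\lesssim\kappa_I$, and it vanishes if that sign is negative. If $i$ is saturated on $I_i$, the sign is w.o.p.\ that of $\mu_i^I$. Up to negligible errors, its centered coordinate is then $\sigma g_i\cdot x_{\hat I}$ or $0$. Its contribution to $\E|Y_J|^2$ is thus $\lesssim a_i^2\min\{1,\kappa_I\}^2$.

If $i$ is slow on $I_i$, then
\[
a_i\lesssim1,\qquad d_i\lesssim1/B,\qquad d_i\lesssim\lambda_I+|I|/|I_i| .
\]
Its chord error is w.o.p.\ $\lesssim d_i$. A sign change on $I$ requires, w.o.p., that $|z_i(t_*)|\le Cd_i\log n$. By (G1) and \eqref{E:rel}, this has probability $\lesssim a_i^2d_i$. So the contribution of this neuron is
\[
\lesssim a_i^2\big(\min\{1,\kappa_I\}^2+d_i^3\big).
\]

Group the slow neurons according to $F=I_i$. If $F$ is not maximal calm, they are all live on $\hat F$. Their values $a_i^2$ then sum to $\lesssim\min\{N^2,\mE_{\hat F}\}\lesssim N^2\omega_F^3$, where $\omega_F=T_{\hat F}$. If $F$ is maximal calm, we take $\omega_F=1$. The one exception is when $x$ has no large atom. Then the $\mu_i^I$ are constant and $d_i\lesssim\lambda_I$, so we take $\omega_F=0$. Altogether,
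\[
\big(\E|Y_J|^2/N^2\big)^{1/3}\lesssim\kappa_I^{1/2}+\lambda_I+\sum_{F\supseteq I,\ F\text{ calm}}\omega_F\frac{|I|}{|F|}.
\]
By \eqref{E:kappa} and Proposition \ref{P:count}, the sum of the right side over all $J$ is $\lesssim B^2n^{1/20}\Phi$. By \eqref{E:phi} and \eqref{E:cancel}, the total expected cost of the $Y_J$ is
\[
\lesssim B^2n^{2/15+1/20}\Phi=B^2n^{11/60}\Phi\le B^2n^{1/5}\Phi .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{P:few}}

The endpoints of the atoms cut $[0,1)$ into $\lesssim n^{1/5}\Phi$ intervals $P$ on which $x$ is a polynomial. As in \eqref{E:kappa},
\[
\sum_P\big(|P|^2\sup_P\|\ddot x\|\big)^{1/2}\lesssim n^{1/20}\Phi .
\]
We can therefore subdivide them into $\lesssim n^{1/5}\Phi$ intervals $F$ with $|F|^2\sup_F\|\ddot x\|\le1/\Theta$. Replace each $F$ by the closed convex hull of $F\cap\Omega_0$, keeping its polynomial. At its endpoints, $a(x)\le\Theta$ and $1/4\le|x|\le4$.

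W.o.p., each pre-activation is within $C/\log n$ of its chord on $F$. So a neuron that is active somewhere on $F$ has $z_i\ge-C/\log n$ at an endpoint. By (G1) and the Chernoff bound, there are w.o.p.\ $\lesssim1$ such neurons. Each has at most $K$ zeros on $F$, and we cut $F$ at these zeros. Finally, $|x^+|\lesssim n$ because $\|\tW\|_{\mathrm{op}}\le Cn$ w.o.p. \hfill$\square$

\subsection{Completion of the Proof}\label{S:finish}

\paragraph{The inductive step.}
We have
\[
\int_\Omega V_{k+1}(x,\dot x)=\E\int_\Omega V_k(x^+,\dot x^+).
\]
By \eqref{E:crude} and \eqref{E:length}, we may discard an event of negligible probability at each $t$.

On $\Omega_N$, fact (G3) lets us assume $N/2\le|x^+|\le3N$. Propositions \ref{P:many} and \ref{P:erase}(a) then bound its contribution by
\[
\lesssim B^2M_k(N\nu)^\ep\big(B^2n^{1/5}\Phi+1\big)\lesssim M_{k+1}\nu^\ep\Phi .
\]
There are $O(\log n)$ values of $N$. Propositions \ref{P:few} and \ref{P:erase}(b) give the same bound on $\Omega_0$. This proves Proposition \ref{P:main}.

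\paragraph{From length to regions.}
We return to the original units. Let $x_0(t)$ be any segment of states, and let $x_\ell(t)$ be its image after $\ell$ perturbed layers. Let $Z_\ell$ consist of the two endpoints and the zeros of all pre-activations in those layers. This set is almost surely finite. Put
\[
Q_\ell=\sum_{t\in Z_\ell}|x_\ell(t)|^\ep .
\]
Since states have norm at least one, $Q_\ell$ bounds the number of regions.

Condition on the first $\ell$ layers, and apply the Kac--Rice formula on each linear piece of $x_\ell$. A pre-activation $z_i$ of the next layer has density at most $C/|x_\ell|$ at zero, and $\E[|\dot z_i|\mid z_i=0]\le C\sqrt n\,|\dot x_\ell|$. Given $z_i=0$, the norm $|x_{\ell+1}|$ depends only on the other neurons, and has mean at most $Cn|x_\ell|$. Therefore
\[
\E Q_{\ell+1}\le(Cn)^\ep\,\E Q_\ell+n^2\int V_\ell(x_0,\dot x_0)\,dt .
\]
By Proposition \ref{P:erase}(b) and convexity of the norm, the integral is $\lesssim M_{\ell+1}Q_0$. Hence, for large $n$,
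\begin{equation}\label{E:block}
2\,\E Q_k\le n^{3+(1/5+5\ep)k}\,Q_0\qquad\text{for all }k\le k_0:=\lceil1/\ep\rceil .
\end{equation}

This estimate is uniform over segments and layers. To reach arbitrary depth, condition on the first $\ell$ layers and apply \eqref{E:block} to each linear piece of $x_\ell$. Every point of $Z_\ell$ is an endpoint of at most two pieces, so
\[
\E Q_{\ell+k}\le n^{3+(1/5+5\ep)k}\,\E Q_\ell .
\]
Using at most $\ep L+1$ blocks of at most $k_0$ layers, we obtain $\E Q_L\le n^{3+(1/5+8\ep)L}Q_0$. For a segment in $[-1,1]^d$, padded with zeros, $Q_0\le n$. Replacing $\ep$ by $\ep/8$ proves Theorem \ref{T:upper}. \hfill$\square$

\section{Proof of Theorem \ref{T:lower}}\label{S:lower}

We keep the conventions on $\lesssim$ and w.o.p. All constants in this section are independent of the layer index. Assume $\ep<1/10$, and put
\[
r=\lceil n^{1/5-\ep}\rceil,\qquad\kappa=r^2,\qquad m=n/r,\qquad\text{so that}\quad \kappa/\sqrt m\lesssim n^{-5\ep/2}.
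\]
Define
\[
I_j(s)=\frac1{2\pi}\int_{-\pi}^\pi e^{s\cos\phi}\cos(j\phi)\,d\phi,\qquad \lambda(s)=\frac{I_r(s)}{I_0(s)},\qquad\lambda=\lambda(\kappa).
\]
Substitute $\phi=g/r$. By dominated convergence, the normalized weight $e^{s\cos\phi}$ tends to the law of a standard Gaussian $g$. Thus, uniformly for $|s-\kappa|\le1$,
\[
e^{-\kappa}I_0(s)\asymp\frac1r,\qquad\lambda(s)\to e^{-1/2},\qquad\kappa\lambda'(s)\to\mathrm{Cov}(\cos g,-g^2/2)=\tfrac12e^{-1/2}.
\]
In particular, for large $n$,
\begin{equation}\label{E:contract}
|s-\kappa|\le1\quad\Longrightarrow\quad|\kappa\lambda(s)/\lambda-\kappa|\le0.6 .
\end{equation}

\paragraph{The invariant.}
Each hidden layer will come with readout vectors $c^0\in\R^n$ and $c\in\mathbb C^n$. Their entries have modulus at most one and do not depend on the noise. If the layer's state is $x(t)=(h(t),1)$, set
\[
A=c^0\cdot h,\qquad Z=c\cdot h,\qquad se^{\mathrm i\theta}=\frac{\kappa Z}{\lambda A},\qquad u=\frac{4\kappa\sigma x}A,
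\]
with $s\ge0$ and $\theta(t)$ continuous. Call the layer \emph{good} if the following hold.
\begin{enumerate}
\item[(1)] For all $t\in[-1,1]$, we have $A>0$, $|s-\kappa|\le1$ and $|u|\le n^{-\ep}$.
\item[(2)] For each integer $0\le j\le10\log_2n$, the range of $u$ is covered by $n^{30j}$ sets of diameter at most $2^{-j}$.
\end{enumerate}

\paragraph{The first layer.}
Use five groups of $n_1=\lfloor n/5\rfloor$ neurons, with unperturbed pre-activations $1,-1,t,-t$ and $0$. Any leftover neurons have zero weights and zero readout. Let $S_1,S_{-1},S_t,S_{-t},S_0$ be the sums of the activations over the groups. By symmetry of the noise,
\[
\E(S_1-S_{-1})=n_1,\quad\E(S_t-S_{-t})=n_1t,\quad\E S_0=n_1\sigma\sqrt{\frac{1+t^2}{2\pi}} .
\]
With $c_*=\min\{1,\sigma/\sqrt{2\pi}\}$, take
\[
A=c_*\sqrt{2\pi}\,S_0/\sigma,\qquad Z=c_*\lambda\,[\,S_1-S_{-1}+\mathrm i(S_t-S_{-t})\,].
\]
Gaussian concentration on a grid in $t$ shows that, w.o.p., all five sums are uniformly within $\lesssim\sqrt n$ of their means, and $|x|\lesssim\sqrt n$. So (1) holds, and $\theta(t)=\arctan t+o(1)$.

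\paragraph{The later layers.}
Suppose a layer is good. For each neuron $i$ of the next layer, draw $\phi_i\in[0,2\pi)$ and $b_i\in[-2,2\log n]$ uniformly and independently. Give the neuron bias zero and weight vector
\[
\frac1{4\kappa}\Big[(b_i-\kappa)\,c^0+\frac\kappa\lambda\,\mathrm{Re}\big(e^{-\mathrm i\phi_i}c\big)\Big].
\]
Its entries lie in $[-1,1]$, and the resulting matrix has rank at most three. The new readouts are $e^{-b_i-2}$ and $e^{-b_i-2}e^{\mathrm ir\phi_i}$.

In units of $A/(4\kappa)$, the perturbed activation of neuron $i$ is
\[
f_i=\Relu\big(b_i-\kappa+s\cos(\theta-\phi_i)+g_i\cdot u\big).
\]
Let $F_j=\sum_ie^{-b_i-2}e^{\mathrm ij\phi_i}f_i$ for $j\in\{0,r\}$. The variables of the new layer are
\begin{equation}\label{E:update}
s^+e^{\mathrm i\theta^+}=\frac{\kappa F_r}{\lambda F_0},\qquad u^+=\frac{4\kappa\,(\sigma f,\ u_{n+1})}{F_0}.
\end{equation}

We use the identity $\int_\R e^{-b}\Relu(b+z)\,db=e^z$. For $z\le2$, restricting the integral to $[-2,2\log n]$ changes it by $\lesssim n^{-2}$. Therefore
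\[
\E F_j=\frac{ne^{-2}}{2\log n+2}\Big[e^{|u|^2/2-\kappa}I_j(s)\,e^{\mathrm ij\theta}+O(1/n)\Big].
\]
When $|g_i\cdot u|\le1$, we have $f_i\lesssim1$, and $f_i$ vanishes unless $\phi_i$ is within $\lesssim1/r$ of $\theta$ on the circle. So at a fixed $t$, Bernstein's inequality shows that, outside probability $e^{-\log^3n}$,
\begin{equation}\label{E:conc}
\max_i|g_i\cdot u|\le\tfrac12,\qquad|F_j-\E F_j|\lesssim\sqrt m .
\end{equation}

By (2), the range of $(s,e^{\mathrm i\theta},u)$ has an $O(n^{-10})$-net of size $e^{O(\log^2n)}$. Also $\|G\|_{\mathrm{op}}\le3\sqrt n$ w.o.p. Hence, w.o.p., \eqref{E:conc} holds for all $t$, with $1$ in place of $\frac12$. Moreover, w.o.p.\ every arc of length $1/r$ contains $\lesssim m$ of the $\phi_i$. It follows that, for all $t$, the vector $f$ has $\lesssim m$ nonzero entries, $|f|\lesssim\sqrt m$, and $F_0\gtrsim m$. By \eqref{E:update},
\[
s^+e^{\mathrm i\theta^+}=\frac{\kappa\lambda(s)}\lambda\,e^{\mathrm ir\theta}+o(1),\qquad|u^+|\lesssim\kappa/\sqrt m .
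\]
With \eqref{E:contract}, this proves (1) for the new layer. It also shows that we may take $\theta^+=r\theta+o(1)$, uniformly in $t$.

It remains to check (2), which is trivial for $j=0$. In the first two layers, $u$ is w.o.p.\ $n^{10}$-Lipschitz in $t$, and this suffices. From then on, both $u$ and $f$ have $\lesssim m$ nonzero entries. By a union bound, w.o.p.\ every submatrix of $G$ with $\lesssim m$ rows and columns has norm $\lesssim\sqrt m$. Let $\Delta$ denote the difference between the values at two inputs, and put $\delta=|\Delta s|+|\Delta e^{\mathrm i\theta}|$. Then
\[
|\Delta f|\lesssim\sqrt m\,(|\Delta u|+\kappa\delta),\qquad|\Delta F_0|\lesssim\sqrt m\,|\Delta f| .
\]
So \eqref{E:update} gives $|\Delta u^+|\lesssim(\kappa/\sqrt m)(|\Delta u|+\kappa\delta)$. For large $n$, this implies
\[
|\Delta u^+|\le\tfrac14|\Delta u|+n\delta .
\]
Cover the range of $(s,e^{\mathrm i\theta})$ by $n^{30}$ sets on which $\delta\le n^{-13}$. Combining this with the cover of $u$ at diameter $2^{-(j-1)}$ proves (2) for $u^+$.

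\paragraph{The output.}
Give the output neuron the weights $\mathrm{Re}\,c$ of the last hidden layer, and bias zero. Its perturbed value is
\[
\frac A\kappa\Big(\lambda s\cos\theta+\frac{g\cdot u}4\Big).
\]
By the same net argument, w.o.p.\ $|g\cdot u|\le1$ for all $t$. The output then has the sign of $\cos\theta$ whenever $\theta$ is a multiple of $\pi$.

Each of the $L+1$ stages succeeds with conditional probability at least $1-n^{-2}$. Suppose all of them succeed, and let $D_\ell=\theta(1)-\theta(-1)$ in layer $\ell$. Then $D_1\ge3/2$ and $D_{\ell+1}\ge rD_\ell-1$, so $D_L\ge r^{L-1}$. The output therefore changes sign at least
\[
r^{L-1}/\pi-2\ \ge\ n^{(1/5-2\ep)(L-1)}
\]
times.

This probability is taken over both the noise and the pairs $(\phi_i,b_i)$, which are independent of the noise. So some fixed choice of the pairs achieves it. Replacing $\ep$ by $\ep/2$ completes the proof. \hfill$\square$

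\section{Proof of Corollary \ref{C:main}}\label{S:cor}

A piecewise linear function has at least as many pieces as sign changes. For $n\ge n_0$ and $L\ge2$, the two theorems therefore give
\[
(1-n^{-2})^{L+1}\,n^{(1/5-\ep)(L-1)}\le R_\sigma(n,L)\le n^{(1/5+\ep)L+4},
\]
and (i) follows.

For (ii), the set $\mathcal B$ is a finite union of polyhedra. The area of a facet is at most the sum of the areas of its $d$ coordinate projections. Hence $\vol_{d-1}(\mathcal B\cap(-1,1)^d)$ is at most the sum, over the $d$ directions, of the integral of the number of facets crossed by an axis-parallel segment. Theorem \ref{T:upper} bounds the expectation of this sum by $d\,2^{d-1}n^{(1/5+\ep)L+4}$, and $d\le n$.

For (iii), a hidden layer of width $n'$ cuts each linear piece of a curve into at most $n'+1$ pieces. A network with $L'$ such layers therefore changes sign at most $(n'+1)^{L'}$ times on a segment. \hfill$\square$

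\end{document}
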